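# Common Templates and Simultaneous Embedding in Stationary Flows for Large Deformable Models

Claude

*Autonomous unpublished manuscript*

**Abstract** The time-one maps of stationary vector fields form a thin set of diffeomorphisms, and warping models built on them are usually regarded as a restriction of the large deformation framework. We study what remains of this restriction when the template is free. Let $\varphi_1,\dots,\varphi_n$ be smooth deformations of a cube of dimension $d\geq 2$, generated by time-dependent fields that vanish on the boundary. Assume that they take pairwise distinct values arbitrarily close to a point where they all agree, which is a generic condition. We prove that there is a single deformation $m$ such that every $m\circ\varphi_i$ is exactly the time-one map of a smooth stationary field vanishing on the boundary. For a gray-level image that is smooth near one boundary point, the generic condition can be dropped: any finite set of warped copies is generated from one template by stationary fields. If the deformations are generated inside a fixed interior disc, and the image is smooth on an open set outside it, one template serves the whole population. The fields are restricted neither in size nor to a finite basis, and along a dense sequence of deformations the maps $m$ must diverge.

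**Keywords** Image warping · Template estimation · Stationary velocity field · Large deformable models · Diffeomorphism group · M-estimation

## 1 Introduction

A deformable model describes a set of images as warped copies of one template. In the large deformation framework [4], the warps are obtained by integrating time-dependent vector fields, and they form a group. A cheaper and widely used alternative integrates a single stationary field [2, 3].

Bigot, Gadat and Loubes [5] built a statistical model on this second construction. They estimate the template by minimizing a contrast over an image and over one stationary field per observation (see [1] for a likelihood approach). In their Sects. 3.1 and 4.1 they point out a basic difficulty. Stationary flows do not form a group, so the images reachable from a template are not an orbit, and it is unclear what happens when the template is replaced by a warped copy of itself. Behind this lies the question of which sets of images the model can explain at all.

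What is known for one deformation is discouraging. Kopell [10], Palis [13] and Grabowski [7] showed, in different senses, that few diffeomorphisms embed in a flow. Obstructions to approximation by a single flow have recently been studied in [11, 14]. The positive results concern compositions. By Thurston's theorem [17], flows generate the identity component of the group of compactly supported diffeomorphisms. On the open cube the number of factors is bounded [6, 14], and in a connected finite-dimensional Lie group two exponentials suffice [18].

Template estimation raises a different problem. Each observation is allowed only one flow, and a single change of template has to serve all the observations. One thus needs $n$ translates of a thin set to have a common point, for $n$ arbitrarily large. This does not follow from a bound on the number of factors, and it fails on an open set of families in $SL_2(\mathbb R)$ (Sect. 4.1).

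Our main result is that this common point exists for deformations of the cube, for every $n$, under a generic separation condition. The identities obtained are exact. The fields are those of [5, Definition 1]: they are $C^\infty$ on the closed cube, corners included, and vanish on its boundary. We deduce that, for smooth images and without penalization, the stationary and the time-dependent models have the same fitted values on every finite sample. For deformations confined to a fixed interior disc, we also obtain a template that does not depend on the sample.

Section 2 defines the two models. Section 3 states the results, and Sect. 4 discusses their limits and the idea of the construction. Section 5 lists open questions. The proofs are in Appendix A.

## 2 Two Models for Image Deformation

Let $\Omega=[0,1]^d$ with $d\geq2$, and let $\Omega^\circ$ be its interior. Smooth means $C^\infty$ up to the boundary. An image is a function $I:\Omega\to\mathbb R$.

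### 2.1 Stationary and Time-Dependent Flows

**Definition 1** (Deformations) Let $\mathcal V$ be the space of smooth vector fields on $\Omega$ that vanish on $\partial\Omega$. For $v\in\mathcal V$, let $\Phi_v^t$ solve
$$\Phi_v^0=\mathrm{id},\qquad \frac{d}{dt}\Phi_v^t=v\circ\Phi_v^t .$$
We call $\Phi_v=\Phi^1_v$ a *stationary flow*. A *deformation* is the time-one map of a smooth time-dependent field $v_t\in\mathcal V$. The group of deformations, with the $C^\infty$ topology, is denoted by $\mathcal G$.

Equivalently, $\mathcal G$ consists of the diffeomorphisms that are smoothly isotopic to the identity through diffeomorphisms fixing $\partial\Omega$ pointwise. For an open set $O$, we write $\mathcal G(O)$ for the group of diffeomorphisms having such an isotopy supported in a compact subset of $O$.

### 2.2 Changing the Template

Consider warped images $I\circ\varphi_1,\dots,I\circ\varphi_n$, with $\varphi_i\in\mathcal G$. If $I$ is replaced by $Z=I\circ m^{-1}$, the deformations become $m\circ\varphi_i$.

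**Definition 2** (Common Origin) A *common origin* of a family $(\varphi_i)$ is a deformation $m\in\mathcal G$ such that every $m\circ\varphi_i$ is a stationary flow.

### 2.3 Mathematical Assumptions

Given $\varphi_1,\dots,\varphi_n\in\mathcal G$, define the open set
$$W=\{x\in\Omega:\ \varphi_1(x),\dots,\varphi_n(x)\text{ are pairwise distinct}\}.$$
Our results on finite samples use one or the other of the following assumptions.

**A1** There is a point $p\in\overline W$ such that $\varphi_1(p)=\dots=\varphi_n(p)$.

**A2** The image $I$ is smooth on a neighborhood in $\Omega$ of some boundary point.

Assumption A1 holds whenever $\overline W$ meets $\partial\Omega$, for instance for distinct real-analytic deformations. It holds for any two distinct deformations, with $p$ on the frontier of their coincidence set.

It is also generic. Fix interior points $x_k$ tending to a boundary point. Each condition $x_k\in W$ defines an open dense subset of the Baire space $\mathcal G^n$, and A1 holds on the intersection of these subsets.

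Assumption A2 holds as soon as the image has a patch of smooth or constant background touching the boundary. Nothing is required elsewhere.

## 3 Existence of a Common Template

### 3.1 Simultaneous Embedding in Stationary Flows

**Theorem 1** *Let $d\geq2$, and let $\varphi_1,\dots,\varphi_n\in\mathcal G$ satisfy* A1. *Then there exist $m\in\mathcal G$ and $v_1,\dots,v_n\in\mathcal V$ such that*
$$m\circ\varphi_i=\Phi_{v_i},\qquad i=1,\dots,n .$$

For the pair $(\mathrm{id},\varphi)$, this says that every deformation of the closed cube is a composition of two stationary flows. More generally, if $(\mathrm{id},\varphi_1,\dots,\varphi_n)$ satisfies A1, then $\varphi_i=\Phi_w\circ\Phi_{v_i}$ with the same field $w$ for all $i$.

Since Theorem 1 concerns the deformations themselves, it applies equally to discontinuous images, multichannel images and label maps.

**Corollary 1** *Let $\varphi_1,\varphi_2,\dots$ be i.i.d. random elements of $\mathcal G$. Suppose that there are points $x_k\to p$ such that $\varphi_1(p)=p$ almost surely and the law of each $\varphi_1(x_k)$ has no atom. Then, almost surely, for every $n$ and every image $I$, there are a warped copy $Z_n$ of $I$ and fields $v_{n,i}\in\mathcal V$ such that*
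$$I\circ\varphi_i=Z_n\circ\Phi_{v_{n,i}},\qquad i=1,\dots,n.$$

Indeed, almost surely $\varphi_i(x_k)\neq\varphi_j(x_k)$ for all $k$ and all $i\ne j$, so that A1 holds for every $n$.

### 3.2 Consequences for M-Estimation

For gray-level images, A2 can replace A1.

**Theorem 2** *Let $I$ satisfy* A2, *and let $\varphi_1,\dots,\varphi_n\in\mathcal G$ be arbitrary. Then there exist $m\in\mathcal G$ and $v_1,\dots,v_n\in\mathcal V$ such that $Z=I\circ m^{-1}$ satisfies*
$$I\circ\varphi_i=Z\circ\Phi_{v_i}\quad\text{on }\Omega,\qquad i=1,\dots,n .$$

Let $\mathcal Z$ be a set of images that satisfy A2, and suppose that it is stable under warping by $\mathcal G$. An example is the set of smooth images with values in $[0,255]$. By Theorem 2, the two models produce the same $n$-tuples of images from templates in $\mathcal Z$. This gives the next statement, which needs no assumption on the data or on the noise.

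**Corollary 2** *For such a set $\mathcal Z$, any observations $Y_1,\dots,Y_n$ and any loss $\ell$,*
$$\inf_{Z\in\mathcal Z,\ v_i\in\mathcal V}\ \frac1n\sum_{i=1}^n\ell(Y_i,Z\circ\Phi_{v_i})=\inf_{Z\in\mathcal Z,\ \varphi_i\in\mathcal G}\ \frac1n\sum_{i=1}^n\ell(Y_i,Z\circ\varphi_i).$$
*If one infimum is attained, so is the other, and the two problems have the same optimal $n$-tuples of fitted images.*

The left-hand side is the empirical contrast of [5], minimized without the restrictions that are placed there on the fields and on the template.

### 3.3 One Template for a Whole Population

**Theorem 3** *Let $U$ be the interior of a closed $d$-dimensional disc smoothly embedded in $\Omega^\circ$. Let $I$ be smooth on a nonempty open subset of $\Omega^\circ\setminus\overline U$. Then there exist a warped copy $Z$ of $I$ and a Borel map $\varphi\mapsto v(\varphi)$ from $\mathcal G(U)$ to $\mathcal V$ such that*
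$$I\circ\varphi=Z\circ\Phi_{v(\varphi)}\qquad\text{for all }\varphi\in\mathcal G(U).$$

Every random model $Y=I\circ\varphi+\varepsilon$ with $\varphi\in\mathcal G(U)$ and $I$ as above is therefore a stationary model $Y=Z\circ\Phi_v+\varepsilon$. The template $Z$ is deterministic and does not depend on the law of $\varphi$. The law of $v$ need not be centered or finite-dimensional.

## 4 Discussion

### 4.1 Comparison with Finite-Dimensional Groups

Every element of $SL_2(\mathbb R)$ is a product of two exponentials, and every exponential has trace at least $-2$. Consider the eight matrices
$$\pm\begin{pmatrix}4&0\\0&\frac14\end{pmatrix},\quad\pm\begin{pmatrix}\frac14&0\\0&4\end{pmatrix},\quad\pm\begin{pmatrix}0&4\\-\frac14&0\end{pmatrix},\quad\pm\begin{pmatrix}0&\frac14\\-4&0\end{pmatrix}.$$
If $m\in SL_2(\mathbb R)$, the largest modulus $\mu$ of its entries is at least $1/\sqrt2$. One of the eight matrices $f$ then satisfies $\operatorname{tr}(mf)\leq-\frac{15}4\mu<-2$. This family has no common origin, and neither has any nearby family. The analogue of Theorem 1 thus fails in $SL_2(\mathbb R)$, although its exponentials fill a neighborhood of the identity.

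### 4.2 Why the Template Has to Move

**Proposition 1**

(i) *For $d=2$, there are a polynomial image $I$ and a deformation $\varphi\in\mathcal G(\Omega^\circ)$ such that $I\circ\varphi\neq I\circ\Phi_v$ for all $v\in\mathcal V$.*

(ii) *Let $(\varphi_i)_{i\geq1}$ be dense in $\mathcal G$. Then the whole sequence has no common origin. If $m_n$ is a common origin of $\varphi_1,\dots,\varphi_n$, no subsequence of $(m_n)$ converges in the $C^1$ topology to an element of $\mathcal G$.*

By (i), one cannot take $Z=I$ in Theorems 2 and 3. Part (ii) applies almost surely to an i.i.d. sample from a law with full support. If this law is as in Corollary 1, every finite subsample has a common origin, but these origins diverge. An exact fit by stationary fields is therefore no evidence that the underlying template has been found.

### 4.3 Principle of the Construction

We first choose $m$ so contracting that each $g_i=m\circ\varphi_i$ attracts $\Omega^\circ$ to a point $s_i$. Assumption A1 lets us make these points distinct. Each $g_i$ becomes a stationary flow after a correction $c_i$ supported in an arbitrarily small ball around $s_i$.

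The difficulty is that a correction of $m$ is seen by all the maps $g_j$. We write $c_i^{-1}$ as a product of two commutators, that is, as a word of eight letters, and place the letters in eight small balls. For $j\neq i$, the orbits of $g_j$ are steered through the eight letters and then through $c_i$, so that they read the identity. The orbits of $g_i$ are steered through either the even or the odd letters, and each of these subwords cancels. Up to conjugacy, $c_i$ then acts on $g_i$ alone.

Moving a perturbation along orbits is a classical device, used in particular by Mather [12] and in [6]. The steering of $n$ dynamical systems by one common map is what makes the result simultaneous.

## 5 Conclusion and Perspectives

Under A1 or A2, stationary fields lose no expressive power on a finite sample once the template is free. The difference between the two models then lies in the constraints and penalties. Our construction distorts the template strongly and gives no bound on the fields, so it is not proposed as an algorithm.

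It would be useful to know how the smallest possible norm of the fields grows with $n$, since this governs penalized estimators. We also do not know whether A1 can be removed from Theorem 1 when $n\geq3$.

## Appendix A

Composition is written as a product. We denote by $h_*v$ the push-forward of a field, so that $h\Phi_vh^{-1}=\Phi_{h_*v}$.

### A.1 Preliminary Results

We use two published theorems.

**(T1)** (Disc theorem [9, Chap. 8, Sect. 3], applied to one disc at a time.) Let $O\subset\mathbb R^d$ be open and connected, with $d\geq2$. Let $(\xi_a)$ and $(\xi'_a)$ be finite families of orientation-preserving embeddings of a closed $d$-ball in $O$, each with pairwise disjoint images. Then some $c\in\mathcal G(O)$ satisfies $c\xi_a=\xi'_a$ for all $a$.

**(T2)** ([6, Theorem 1.18], which rests on [17].) If $D$ is an open ball, every element of $\mathcal G(D)$ is a product of two commutators of elements of $\mathcal G(D)$.

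Put $q(t)=t(1-t)$ and $\rho(x)=\prod_{k=1}^dq(x_k)$. Since $\log\rho$ is strictly concave, the sets $\{\rho\geq\epsilon\}$, $0<\epsilon<4^{-d}$, are smooth convex bodies.

By Hadamard's lemma, applied to each face in turn, a smooth function vanishing on $\partial\Omega$ is $\rho$ times a smooth function. So every $g\in\mathcal G$ satisfies
$$g=\mathrm{id}+\rho\,a_g,\qquad\rho\circ g=\rho\,J_g,$$
with $a_g$ and $J_g$ smooth. Moreover $J_g>0$, because $(J_{g^{-1}}\circ g)J_g=1$.

Let $Y=\rho b\in\mathcal V$ and $\mu=\nabla\rho\cdot b$. On $\partial\Omega$ we have $DY=b\,\nabla\rho^{T}$, and hence
$$D\Phi_Y^t=e^{t\,b\nabla\rho^T},\qquad a_{\Phi_Y^t}=b\int_0^te^{s\mu}ds,\qquad J_{\Phi_Y^t}=e^{t\mu}\qquad\text{on }\partial\Omega.\tag{A.1}$$
The last two identities follow from the first where $\nabla\rho\neq0$, and extend by continuity.

The next lemma is a form of [6, Lemma 2.5].

**Lemma 1** *Let $g\in\mathcal G$, and let $U\subset\Omega^\circ$ be open, with $U,gU,\dots,g^TU$ pairwise disjoint. Let $w_0,\dots,w_T\in\mathcal G(U)$ satisfy $w_T\cdots w_0=\mathrm{id}$, and put $c=\prod_tg^tw_tg^{-t}$. Then $cg=hgh^{-1}$ for some $h\in\mathcal G$ supported in the tube $\bigcup_tg^tU$. The same holds for a product of such maps $c$ over finitely many disjoint tubes.*

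*Proof* Take $h=\prod_{t<T}g^t(w_t\cdots w_0)g^{-t}$. On $g^tU$, the map $h\,(gh^{-1}g^{-1})$ equals $g^tw_tg^{-t}$, and off the tube it is the identity. For several tubes, multiply the maps $h$. □

**Lemma 2** *Let $B$ be an open ball with closure in $\Omega^\circ$. If $c\in\mathcal G$ is supported in $B$, then $c\in\mathcal G(B)$.*

*Proof* Let $c_t=\mathrm{id}+\rho a_t$ be an isotopy from $\mathrm{id}$ to $c$. On $\partial\Omega$, the quantity $\det Dc_t=1+\nabla\rho\cdot a_t$ has a positive lower bound. Choose a smooth $\chi:[0,\infty)\to[0,1]$, equal to $1$ near $0$ and to $0$ on $[\epsilon,\infty)$, with $|r\chi'(r)|\leq\epsilon$. Put $k_t=\mathrm{id}+\chi(\rho)\rho a_t$. For small $\epsilon$,
$$\det Dk_t=1+\chi(\rho)\nabla\rho\cdot a_t+O(\epsilon)>0.$$
The map $k_t$ fixes $\partial\Omega$, and it sends $\Omega^\circ$ into itself by convexity. It is thus a proper local diffeomorphism of $\Omega^\circ$, hence a diffeomorphism.

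We have $k_t=c_t$ near $\partial\Omega$, and $k_0=k_1=\mathrm{id}$ for small $\epsilon$. So $k_t^{-1}c_t$ is an isotopy from $\mathrm{id}$ to $c$ with compact support in $\Omega^\circ$. Conjugating by a homothety of small ratio about the center of $B$ brings this isotopy into $B$. Letting the ratio increase to $1$ joins its endpoint to $c$ inside $B$. □

### A.2 Embedding One Deformation After a Local Correction

We call $g\in\mathcal G$ *inward* if, for each $k$, the $k$th component of $a_g$ is positive on the face $\{x_k=0\}$ and negative on the face $\{x_k=1\}$.

**Lemma 3** *Let $g$ be inward. There are $\delta,\kappa,A>0$ such that $U=\{\rho<\delta\}$ satisfies $g^{-1}U\subset U$ and, for $x\in U\cap\Omega^\circ$,*
$$\rho(gx)\geq\rho(x)+\kappa\rho(x)^2,\qquad\|Dg(x)^{\pm1}\|\leq\big(\rho(gx)/\rho(x)\big)^A.$$

*Proof* Write $a=a_g$ and $\sigma=\max_k\rho/q(x_k)\leq1$. Then $\rho\leq\sigma\rho^{1/d}$ and $|\nabla\rho|\leq d\sigma$. We have
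$$\frac{\rho(gx)}{\rho(x)}=\prod_{k=1}^d\Big(1+\frac{\rho}{q(x_k)}\,a_k\,(1-2x_k-\rho a_k)\Big).$$
Since $g$ is inward, there are $\eta,\kappa_0>0$ such that $a_k(1-2x_k-\rho a_k)\geq\kappa_0$ when $q(x_k)\leq\eta$ and $\rho$ is small. The factors with $q(x_k)>\eta$ are at least $1-C\rho$. For small $\rho$, the smallest $q(x_k)$ is below $\eta$, so the product is at least
$$(1+\kappa_0\sigma)(1-C\sigma\rho^{1/d})^d\geq1+\kappa\sigma,\qquad\kappa=\kappa_0/2.$$
As $\sigma\geq\rho$, this gives the first inequality.

Next, $\|Dg-\mathrm{Id}\|\leq C\sigma$, so $\|(Dg)^{\pm1}\|\leq1+C'\sigma\leq(1+\kappa\sigma)^A$ for $A$ large. Finally, take $\delta$ so small that these inequalities hold on $U\cup g^{-1}U$. The first one then gives $g^{-1}U\subset U$. □

The next proof follows the classical scheme of a formal solution followed by a flat correction [15, 16]. We give the details because the fixed points at the corners are not hyperbolic.

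**Lemma 4** *If $g$ is inward, there is $X\in\mathcal V$ such that $\Phi_X=g$ near $\partial\Omega$.*

*Proof* Call a smooth map *flat* if it and each of its derivatives are $O(\rho^\nu)$ for every $\nu$. For $Y,Y'\in\mathcal V$, differentiating $\Phi_Y^{1-t}\Phi_{Y'}^t$ in $t$ gives
$$\Phi_{Y'}-\Phi_Y=\int_0^1\big[D\Phi_Y^{1-t}\,(Y'-Y)\big]\circ\Phi^t_{Y'}\,dt.\tag{A.2}$$

*Formal solution.* On $\partial\Omega$ we have $z=\nabla\rho\cdot a_g\geq0$. Choose a smooth $b$ equal to $a_g\log(1+z)/z$ on $\partial\Omega$, and set $Y_1=\rho b$. Then $\mu=\log(1+z)$ on $\partial\Omega$, and (A.1) shows that $\Phi_{Y_1}-g$ is divisible by $\rho^2$.

Suppose that $\Phi_{Y_{k-1}}-g=\rho^ke$ with $k\geq2$, and put $Y_k=Y_{k-1}+\rho^kb_k$. By (A.1) and (A.2), $\Phi_{Y_k}-\Phi_{Y_{k-1}}$ is $\rho^k$ times a smooth map whose boundary value is $L_kb_k$, where
$$L_k=\int_0^1e^{kt\mu}\,e^{(1-t)b\nabla\rho^T}dt.$$
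The matrix $b\nabla\rho^T$ has the real eigenvalues $0$ and $\mu$, so $L_k$ has positive eigenvalues. The choice $b_k=-L_k^{-1}e$ makes $\Phi_{Y_k}-g$ divisible by $\rho^{k+1}$.

By Borel's lemma there is a smooth $H(x,r)$ with Taylor series $\sum_{k\geq2}b_k(x)r^k$ at $r=0$. Put $Y=\rho b+H(\cdot,\rho)$. By (A.2), $\Phi_Y-g$ is divisible by every power of $\rho$, hence flat. Since $\Phi_Y$ preserves $Y$, the field $E=g_*Y-Y$ is flat.

*An invariant field.* Take $U$ as in Lemma 3. For $x\in U\cap\Omega^\circ$, put $x_j=g^{-j}x$ and $\rho_j=\rho(x_j)$. The sequence $\rho_j$ decreases. Summing the first inequality of Lemma 3 and multiplying the second, we obtain
$$j\rho_j^2\leq1/\kappa,\qquad\big\|\big(Dg^{-(j-l)}(x_l)\big)^{\pm1}\big\|\leq\rho_j^{-A}\quad(0\leq l\leq j).\tag{A.3}$$

We claim that $\|D^rg^{-j}(x)\|\leq C_r\rho_j^{-A_r}$ for every $r\geq1$, with constants independent of $x$ and $j$. The case $r=1$ is (A.3). For $r\geq2$, the chain rule gives
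$$D^rg^{-(l+1)}(x)=Dg^{-1}(x_l)\,D^rg^{-l}(x)+P_l,$$
where $P_l$ is a polynomial, with bounded degree and coefficients, in the derivatives of $g^{-l}$ of order less than $r$. Therefore
$$D^rg^{-j}(x)=\sum_{l<j}Dg^{-(j-l-1)}(x_{l+1})\,P_l,$$
and the claim follows from (A.3) by induction on $r$.

Now $(g^j)_*E(x)=(Dg^{-j}(x))^{-1}E(x_j)$, and $E$ is flat. So, for all $r,\nu$ and $j\geq1$,
$$\|D^r((g^j)_*E)(x)\|\leq C_{r,\nu}\,\rho_j^{\nu+4}\leq C'_{r,\nu}\,\rho(x)^\nu j^{-2}.$$
Consequently
$$X=\lim_j\,(g^j)_*Y=Y+\sum_{j\geq0}(g^j)_*E$$
is smooth on $U$, boundary included. It satisfies $g_*X=X$, and $X-Y$ is flat. We cut it off away from $\partial\Omega$ to get $X\in\mathcal V$.

*Its time-one map.* By (A.2), $|\Phi_X-g|=O(\rho^\nu)$ for all $\nu$. On a smaller set $V=\{\rho<\delta'\}$, with $gV\subset U$, the map $g^{-1}$ commutes with $\Phi_X$.

Suppose that $\Phi_X(x)\neq g(x)$ for some $x\in V\cap\Omega^\circ$. Take a closed ball $B\subset U\cap\Omega^\circ$, of center $g(x)$ and radius $r_0>0$, that misses $\Phi_X(x)$. The segment from $g(x_j)=g^{-j}(gx)$ to $\Phi_X(x_j)=g^{-j}(\Phi_Xx)$ starts in $g^{-j}B$ and ends outside it. Its length is $O(\rho_j^\nu)$, and $\rho\geq\rho_j/2$ on it for large $j$.

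On $g^{-j}B$ we have $\|Dg^j\|\leq\rho^{-A}$ by (A.3). Applying $g^j$ to the part of the segment before its first exit gives $r_0=O(\rho_j^{\nu-A})$. Since $\rho_j\to0$, this is absurd for $\nu>A$. □

**Proposition 2** *Let $g$ be inward, and suppose that $g^j$ converges to a point $s\in\Omega^\circ$ uniformly on compact subsets of $\Omega^\circ$. For every small open ball $B$ centered at $s$, there is $c\in\mathcal G(B)$ such that $cg$ is a stationary flow.*

*Proof* Take $X$ from Lemma 4, and $V=\{\rho<\delta'\}$ so small that $s\notin V$, $g^{-1}V\subset V$, and $\Phi_X=g$ and $g_*X=X$ on $V$.

The backward orbit of any $x\neq s$ tends to $\partial\Omega$. Otherwise $x\in g^jC$ for some compact $C\subset\Omega^\circ$ and infinitely many $j$, which forces $x=s$. So the sets $g^jV$ increase to $\Omega\setminus\{s\}$, and the fields $(g^j)_*X$ on them define a smooth field $X^*$ on $\Omega\setminus\{s\}$. For $x\neq s$ and $j$ large, $t\mapsto g^j\Phi_X^tg^{-j}x$, $t\in[0,1]$, is an integral curve of $X^*$ from $x$ to $gx$.

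Let $B'$ be the open ball concentric with $B$ and of half its radius. The integral curves above that end in $\Omega\setminus B'$ fill a compact set which misses $s$. Multiply $X^*$ by a smooth function equal to $1$ on this set and to $0$ near $s$, and call the result $v\in\mathcal V$. Then $c=\Phi_vg^{-1}\in\mathcal G$ is the identity off $B'$, and Lemma 2 applies. □

### A.3 Proof of Theorem 1

We may assume $n\geq2$. Composing all the $\varphi_i$ on the left with one deformation changes neither $W$, nor A1, nor the existence of a common origin. We may thus assume $\varphi_1=\mathrm{id}$, so that all the $\varphi_i$ fix $p$. Set
$$R=2n^2,\qquad L=2R+2,\qquad J=8L,\qquad K=5J+1.$$

**Step 1: nested bodies.** There are smooth compact convex bodies $B_1\supset\dots\supset B_K$ in $\Omega^\circ$ such that $\operatorname{int}B_K$ meets $W$ and, for $1\leq k<K$:

(N1) $B_{k+1}$ and all the sets $\varphi_i^{\pm1}(B_{k+1})$ lie in $\operatorname{int}B_k$;

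(N2) $\operatorname{int}B_k\setminus B_{k+1}$ contains a point $x\in W$ together with all the $\varphi_i(x)$.

If $p\in\Omega^\circ$, use balls centered at $p$. Given $B_k$, take $x\in W$ close enough to $p$, and then $B_{k+1}$ small enough. If $p\in\partial\Omega$, use superlevel sets of $\rho$, starting from $B_K$. Given $B_{k+1}$, take $x\in W$ close enough to $p$, and then $B_k$ large enough.

Let $\chi\geq0$ be smooth, equal to $1$ near $\partial\Omega$ and to $0$ on $\bigcup_i\varphi_i(B_1)$. Put $b(x)=(1-2x_k)_{k\leq d}$, $\psi_0=\Phi_{\Lambda\chi\rho b}$ and $f_i=\psi_0\varphi_i$. On $\partial\Omega$ we have $a_{f_i}=a_{\varphi_i}+J_{\varphi_i}a_{\psi_0}$. By (A.1), $a_{\psi_0}$ is there a multiple of $b$ by a factor at least $\Lambda$. So all the $f_i$ are inward for $\Lambda$ large. As $f_i^{\pm1}=\varphi_i^{\pm1}$ on $B_1$, they also satisfy (N1) and (N2).

Let $B_0=\{\rho\geq\epsilon\}$. For small $\epsilon$, (N1) holds for the $f_i$ with $k=0$, and Lemma 3 gives
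$$f_i(B_0)\subset B_0,\qquad\rho\circ f_i\geq\rho+\kappa\rho^2\ \text{ off }B_0.\tag{A.4}$$

**Step 2: a common contraction.** Let $B_{K+1}\subset W\cap\operatorname{int}B_K$ be a translate of $\lambda B_{K-4}$. We take it so small that the sets $f_i(B_{K+1})$ are pairwise disjoint and $\lambda\operatorname{Lip}(f_i)\leq1/2$ for all $i$.

There is $\psi\in\mathcal G(\Omega^\circ)$, affine with linear part $\lambda\,\mathrm{Id}$ on $B_{K-4}$, such that
$$\psi(B_k)=B_{k+5}\quad(0\leq k\leq K-4),\qquad\rho\circ\psi\geq\min(\rho,\epsilon).\tag{A.5}$$
To build it, fix $o\in\operatorname{int}B_K$ and decrease $\lambda$ if necessary. By monotone interpolation along the rays from $o$, choose a diffeomorphism that moves points towards $o$, is the identity near $\partial\Omega$, sends $\partial B_k$ to $\partial B_{k+5}$ for $k\leq K-5$, and is the homothety of ratio $\lambda$ on $B_{K-4}$. These conditions are convex, so local choices can be glued by a partition of unity on the directions. Then use (T1) in $\operatorname{int}B_K$ to translate the image of $B_{K-4}$ onto $B_{K+1}$. The inequality in (A.5) follows from the convexity of the superlevel sets of $\rho$.

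Put $g_i=\psi f_i$ and, for $1\leq j\leq J$,
$$O_j=\operatorname{int}B_{5j-1}\setminus B_{5j+2},\qquad M_j=\operatorname{int}B_{5j}\setminus B_{5j+1}\subset O_j.$$
The open sets $O_j$ are disjoint, and they are connected because $d\geq2$. For $j<J$, (N1) and (A.5) give
$$\psi(M_j)=M_{j+1},\qquad g_i(M_j)\subset O_{j+1},\qquad g_i^{-1}(M_{j+1})\subset O_j.\tag{A.6}$$

The map $g_i$ sends $B_{K-3}$ into $\operatorname{int}B_{K+1}$ and is $\frac12$-Lipschitz there. Let $s_i\in\operatorname{int}B_{K+1}$ be its fixed point. Since the $f_i(B_{K+1})$ are disjoint, the $s_i$ are distinct and
$$g_i^{-1}(s_l)=f_i^{-1}f_l(s_l)\in\operatorname{int}B_{K-2}\setminus B_{K+1}=O_J\qquad(i\neq l).\tag{A.7}$$

**Lemma 5** *For every $\gamma\in\mathcal G(O_1\cup\dots\cup O_J)$, the map $\gamma g_i$ satisfies the assumptions of Proposition 2 with $s=s_i$.*

*Proof* It equals $f_i$ near $\partial\Omega$, so it is inward. By (A.4) and (A.5), it brings any compact subset of $\Omega^\circ$ into $B_0$ in finitely many steps.

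The map $\gamma$ preserves each $O_j$. It therefore sends $B_k$ into $B_{k-2}$ for $k\geq2$, and it fixes $B_{K+1}$ pointwise. Since $g_i(B_k)\subset B_{k+4}$ for $0\leq k\leq K-3$, we get $\gamma g_i(B_k)\subset B_{k+2}$ for these $k$. So $B_0$ is eventually mapped into $B_{K-3}$, where $\gamma g_i=g_i$ is a contraction. □

**Step 3: steering the orbits.** A *frame* is a germ at $0$ of an orientation-preserving embedding of $\mathbb R^d$ into $\Omega^\circ$. Its *center* is the image of $0$. Let $\mathcal T$ be a set of at most $R$ elements $\tau$, each carrying an index $i(\tau)\in\{1,\dots,n\}$. A *configuration* in $O_j$ is a family of frames $(\xi_\tau)_{\tau\in\mathcal T}$ centered in $O_j$, in which distinct elements with the same index have distinct centers.

**Lemma 6** *Let $\xi$ and $\xi'$ be configurations in $O_j$ and $O_{j+2R}$, where $j+2R\leq J$. There is $\gamma\in\mathcal G(O_j\cup\dots\cup O_{j+2R})$ such that*
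$$(\gamma g_{i(\tau)})^{2R}\,\gamma\,\xi_\tau=\xi'_\tau\qquad\text{for all }\tau,$$
*and $(\gamma g_{i(\tau)})^t\gamma\xi_\tau$ is centered in $O_{j+t}$ for $0\leq t\leq2R$.*

*Proof* Consider a configuration $\eta$ in $O_l$, $l<J$, whose distinct centers are $y_1,\dots,y_r$. By (N2) we can choose $z_1,\dots,z_r\in M_l\cap W$ such that all the points $g_i(z_a)$, $1\le i\le n$, $1\le a\le r$, are distinct. Indeed, each successive choice excludes only finitely many points. By (T1), some $\gamma_l\in\mathcal G(O_l)$ sends each $y_a$ to $z_a$. By (A.6), the frames $g_{i(\tau)}\gamma_l\eta_\tau$ form a configuration in $O_{l+1}$, and their centers are pairwise distinct. Starting from $\xi$ and doing this $R$ times, we reach a configuration in $O_{j+R}$ with pairwise distinct centers.

We now go backwards from a configuration $\eta$ in $O_l$, $l\geq2$, with distinct centers $y_1,\dots,y_r$. Suppose that two frames share the center $y_1$. They have different indices $i$ and $i'$. Take $x\in W\cap M_{l-1}$ as in (N2), and put $z_1=g_i(x)\in M_l$. Then $g_i^{-1}(z_1)\neq g_{i'}^{-1}(z_1)$. If no center is shared, take any $z_1\in M_l$.

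Choose $z_2,\dots,z_r\in M_l$ so that the finite sets $\{g_1^{-1}(z_a),\dots,g_n^{-1}(z_a)\}$ are pairwise disjoint, and $\gamma_l\in\mathcal G(O_l)$ with $\gamma_l(z_a)=y_a$. The frames $g_{i(\tau)}^{-1}\gamma_l^{-1}\eta_\tau$ form a configuration in $O_{l-1}$. Distinct centers have remained distinct, and their number has increased if it was less than $|\mathcal T|$. Starting from $\xi'$ and doing this $R$ times, we reach a second configuration in $O_{j+R}$ with pairwise distinct centers.

By (T1), some $\gamma_{j+R}\in\mathcal G(O_{j+R})$ carries the first configuration to the second. Take $\gamma=\prod_l\gamma_l$. □

For $1\leq k\leq8$, choose $2n$ distinct points
$$y^e_{k,l}\in M_{1+(k-1)L},\qquad1\leq l\leq n,\quad e\in\{0,1\},$$
and put $y^0_{9,l}=s_l$. We claim that there is $\gamma\in\mathcal G(\bigcup_jO_j)$ such that, with $\hat g_i=\gamma g_i$, the map $\hat g_i^{\,L}$ realizes the following transitions and is a translation near each starting point:
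$$\begin{aligned}
y^e_{k,l}&\longmapsto y^e_{k+1,l}&&\text{if }k\leq7,\ l\neq i,\\
y^e_{k,i}&\longmapsto y^{1-e}_{k+1,i}&&\text{if }k\leq7,\\
y^0_{8,l}&\longmapsto y^0_{9,l}&&\text{if }l\neq i.
\end{aligned}\tag{A.8}$$

Fix $k$. At most $R$ transitions start at stage $k$. To a transition $y\mapsto y'$ for the index $i$, associate the frames
$$\xi(x)=g_i(y+x),\qquad\xi'(x)=g_i^{-1}(y'+x).$$
By (A.6) and (A.7), they form configurations in $O_{(k-1)L+2}$ and $O_{kL}$, so Lemma 6 applies. The eight maps obtained in this way involve disjoint ranges of the sets $O_j$, and are the identity near all the points $y^e_{k,l}$. Their product is the required $\gamma$.

**Step 4: cancellation.** Fix $i$, and follow the $2n$ orbits of $\hat g_i$ that start at the points $y^e_{1,l}$. Stop at time $8L$ if $e=0$ and $l\neq i$, and at time $7L$ otherwise. At a time $t<8L$, the points of these segments lie in $O_{1+t}$. At time $8L$ they are the $s_l$ with $l\neq i$. Since $\hat g_i$ is injective, all these points are distinct, and none is $s_i$.

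We can therefore choose a small open ball $D$ centered at $0$ with the following properties, for every $i$. The transitions (A.8) are translations on the balls $y+D$. The sets $\hat g_i^{\,t}(y^e_{1,l}+D)$, taken along all the segments, are pairwise disjoint and disjoint from $s_i+D$.

By Lemma 5 and Proposition 2, there are $c_l\in\mathcal G(s_l+D)$ and $X_l\in\mathcal V$ such that
$$c_l\,\hat g_l=\Phi_{X_l},\qquad l=1,\dots,n.$$
Let $u_{9,l}\in\mathcal G(D)$ be the translate of $c_l$. By (T2),
$$u_{9,l}^{-1}=\alpha\beta\alpha^{-1}\beta^{-1}\alpha'\beta'\alpha'^{-1}\beta'^{-1}$$
for some $\alpha,\beta,\alpha',\beta'\in\mathcal G(D)$ depending on $l$. Name these eight letters $u_{8,l},\dots,u_{1,l}$, from left to right. Then
$$u_{9,l}u_{8,l}\cdots u_{1,l}=\mathrm{id},\qquad u_{8,l}u_{6,l}u_{4,l}u_{2,l}=\mathrm{id},\qquad u_{7,l}u_{5,l}u_{3,l}u_{1,l}=\mathrm{id}.\tag{A.9}$$

Let $c\in\mathcal G$ be equal to the translate of $u_{k,l}$ on $y^0_{k,l}+D$, for all $k\leq9$ and $l\leq n$, and to the identity elsewhere. This map does not depend on $i$.

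For a given $i$, write $c=c_ic_i'$. The factor $c_i'$ is supported in the $2n$ tubes of $\hat g_i$. We read off its letters along each tube, using (A.8).

- For $l\neq i$, the tube starting at $y^0_{1,l}$ meets $u_{1,l},\dots,u_{9,l}$ in this order. The tube starting at $y^1_{1,l}$ meets no letter.
- The tube starting at $y^0_{1,i}$ meets $u_{1,i},u_{3,i},u_{5,i},u_{7,i}$.
- The tube starting at $y^1_{1,i}$ meets $u_{2,i},u_{4,i},u_{6,i},u_{8,i}$.

The transitions are translations, so by (A.9) the product along each tube is the identity. Lemma 1 gives $c_i'\hat g_i=h_i\hat g_ih_i^{-1}$, with $h_i$ supported in the tubes. In particular $h_i$ commutes with $c_i$, and
$$c\,\hat g_i=c_ih_i\hat g_ih_i^{-1}=h_i(c_i\hat g_i)h_i^{-1}=\Phi_{(h_i)_*X_i}.$$
Since $c\hat g_i=(c\gamma\psi\psi_0)\varphi_i$, the deformation $m=c\gamma\psi\psi_0$ is a common origin. □

### A.4 Proof of Theorem 2

Let $I$ be smooth on a relatively open neighborhood $V$ of $p\in\partial\Omega$. Let $V_0$ be the set of points of $V\cap\Omega^\circ$ near which $I$ is either constant or without critical point. It is open and dense in $V$. Each of its points has a chart $(y_1,\dots,y_d)$ in which $I$ depends only on $y_1$.

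The set $\bigcap_i\varphi_i^{-1}(V_0)$ is dense near $p$. Choose in it a sequence $x_k\to p$ such that the finite sets $\{\varphi_1(x_k),\dots,\varphi_n(x_k)\}$ are pairwise disjoint. Their union accumulates only at $p$, so its points have pairwise disjoint charts of the above kind.

In each chart take a compactly supported field $\chi\,\partial/\partial y_2$, with $\chi$ positive at the marked point. The sum of these fields, with positive coefficients decreasing fast enough, is a field $w\in\mathcal V$. It satisfies $I\circ\Phi_w^t=I$ for all $t$.

Put $\tilde\varphi_i=\Phi_w^{\,i}\varphi_i$, where $\Phi_w^{\,i}$ is the flow at time $i$, and let $i\ne j$. If $\varphi_i(x_k)\neq\varphi_j(x_k)$, then $\tilde\varphi_i(x_k)$ and $\tilde\varphi_j(x_k)$ lie in different charts. Otherwise they are reached at different times on an orbit along which $y_2$ is strictly increasing. In both cases they differ, so the $\tilde\varphi_i$ satisfy A1.

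Theorem 1 gives $m\tilde\varphi_i=\Phi_{v_i}$, whence $I\circ m^{-1}\circ\Phi_{v_i}=I\circ\tilde\varphi_i=I\circ\varphi_i$. □

### A.5 Proof of Theorem 3

Place the origin at the center of $\Omega$, and let $Q$ be the quarter turn in the first two coordinates. Choose $w_0\in\mathcal V$ equal, on $\{|y|\leq1/4\}$, to the spiralling linear field whose time-one map is $Q/4$. Let $D_0=\{|y|\leq1/16\}$, and let $D_1$ be a closed ball in $\{1/8<|y|<1/4\}$.

As in Sect. A.4, there is a chart outside $\overline U$ in which $I$ depends only on the first coordinate. By (T1), there is $\zeta\in\mathcal G$ such that $\zeta(D_1)=\overline U$ and $I\circ\zeta$ depends only on $y_1$ on $D_0$. Put $w=\zeta_*w_0$, $m=\Phi_w$ and $Z=I\circ m^{-1}$. The sets $m^jU$, $j\geq0$, are pairwise disjoint. For $j\geq1$ they lie in $\zeta(D_0)$, where we use the coordinates $y$ and where $m=Q/4$.

We use the splitting into coordinate-preserving factors found in [8, Lemma 1]. If $e\in\mathcal G(mU)$ is $C^1$-close to the identity, then $e=e''e'$ with
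$$e'(y)=(y_1,e_2(y),\dots,e_d(y)).$$
Both factors are in $\mathcal G(mU)$. The factor $e'$ preserves $y_1$, and $e''$ preserves $y_2$. Given $\varphi\in\mathcal G(U)$, subdividing an isotopy therefore gives
$$m\varphi^{-1}m^{-1}=\theta_T\cdots\theta_1,\qquad\theta_j\in\mathcal G(mU),$$
where $\theta_j$ preserves $y_1$ for odd $j$ and $y_2$ for even $j$.

Since $Q$ exchanges these two coordinates up to sign, $\theta=\prod_jm^{j-1}\theta_jm^{1-j}$ preserves $y_1$. Hence $I\circ\theta=I$. Apply Lemma 1 to $m$ and to the sequence $\varphi,\,m^{-1}\theta_1m,\dots,m^{-1}\theta_Tm$. It gives $\theta\varphi m=hmh^{-1}$. Thus $m\theta\varphi=\Phi_v$ with $v=(mh)_*w$, and
$$Z\circ\Phi_v=I\circ\theta\circ\varphi=I\circ\varphi.$$

For $\varphi$ near a given $\varphi_0$, we can use a fixed factorization for $\varphi_0$ together with the two explicit factors of $m\varphi^{-1}\varphi_0m^{-1}$. Then $v$ depends continuously on $\varphi$. Countably many such neighborhoods cover $\mathcal G(U)$, and using the first one that contains $\varphi$ defines a Borel map. □

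### A.6 Proof of Proposition 1

Let $\mathcal U$ be the set of $g\in\mathcal G$ having an interior fixed point at which $Dg$ has a simple negative eigenvalue and does not have the eigenvalue $1$. It is $C^1$-open, and it is nonempty by (T1).

It contains no stationary flow. Indeed, an isolated fixed point $x$ of $\Phi_v$ is a zero of $v$, so $D\Phi_v(x)$ is the square of a real matrix. This matrix preserves the eigenline of any simple real eigenvalue of its square, and that eigenvalue is therefore positive.

(i) Place the origin at the center of the square, and let $I(y)=y_1(y_1^2+y_2^2)$. Its only critical point is $0$. If $\theta\in\mathcal G$ and $I\circ\theta=I$, then $\theta(0)=0$, and $S=D\theta(0)$ satisfies $I\circ S=I$. By unique factorization, $(Sy)_1=\lambda y_1$ and $|Sy|^2=\lambda^{-1}|y|^2$ for some $\lambda>0$. This forces $\lambda=1$ and, since $\det S>0$, $S=\mathrm{Id}$.

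By (T1), take $\varphi\in\mathcal G(\Omega^\circ)$ with $\varphi(0)=0$ and $D\varphi(0)=\operatorname{diag}(-2,-3)$. If $I\circ\Phi_v=I\circ\varphi$, then $\theta=\Phi_v\varphi^{-1}$ preserves $I$. It follows that $\Phi_v\in\mathcal U$, a contradiction.

(ii) Given $m\in\mathcal G$, density provides an index $i$ with $m\varphi_i\in\mathcal U$. The same holds for every $m'$ that is $C^1$-close to $m$. No such $m'$ is a common origin of $\varphi_1,\dots,\varphi_n$ for $n\geq i$, which proves both assertions. □
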